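# Optimal Personalized Decisions from Subquadratically Many Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

A user ranks decisions by an unknown linear function and can only be asked which of two feasible decisions is better. We show that for every set of decisions in $\{0,1\}^n$ and every real preference vector, $\tilde O(n^{3/2})$ comparisons find an exactly optimal decision with high probability. The best previous bound was $\tilde O(n^2)$. If the user cannot distinguish values within $\epsilon$, the same algorithm loses at most $n^{O(1)}\epsilon$, and its number of queries does not depend on $\epsilon$. For a Markov decision process with $k$ objectives and $b$-bit value vectors, this gives an optimal personalized policy from $\tilde O((kb)^{3/2})$ comparisons of deterministic policies. Our bounds concern queries, not running time.

## 1 Introduction

A system that recommends a route or a treatment plan must balance several objectives, and the right balance depends on the person it serves. Shao et al. (2023) model this by a Markov decision process (MDP) with $k$ objectives and a user with hidden linear preferences, who compares policies with precision $\epsilon$. Suppressing instance-dependent constants, they obtain loss $O(k^{13/6}\epsilon^{1/3})$ from $O(k\log(k/\epsilon))$ comparisons. Their queries are finely tuned lotteries between a policy and a "do nothing" policy, and their number is unbounded as $\epsilon\to0$.

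**Comparing actual decisions.** One would prefer to show the user only decisions that might really be taken, and to stop with the best one. The queries are then confined to a discrete set $\mathcal X\subseteq\{0,1\}^n$, and binary search on the preferences is unavailable. Cohen-Addad et al. (2026), building on Kane et al. (2017), prove that $O(n\log^2 n\log|\mathcal X|)=\tilde O(n^2)$ exact comparisons still suffice.

**The quadratic barrier.** Both natural approaches stop at $n^2$. The known method pays about $n$ queries to halve the set of candidates, and may need $n$ halvings. Learning the whole ranking is no better, since linear functions order the cube in $2^{\Omega(n^2)}$ ways (Muroga, 1971). This leaves two questions:

*(1) Can the optimal decision always be found with substantially fewer than $n^2$ comparisons?*

*(2) Can imprecise feedback be handled within the same budget, with a loss linear in $\epsilon$?*

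**Contributions.** We answer both questions affirmatively. Section 2 reduces policy elicitation to optimization over a subset of the cube. Section 3 gives an algorithm with $\tilde O(n^{3/2})$ comparisons and loss $O(n^{10}\epsilon)$ (Theorem 1). It needs no margin and no bound on the size or precision of the weights. Section 4 gives the combinatorial result behind it, which limits how often a linear function can rate many decisions far above their expected rank (Theorem 2).

**Related Work.** The closest result is that of Cohen-Addad et al. (2026). Our basic sampling step adapts the inference argument that they and Kane et al. (2017) use. Appendix A discusses other work and the origins of our tools.

## 2 Problem Setup

**Sequential decision model.** We are given a finite MDP with horizon $H$ and rewards in $[0,1]^k$. A policy $\pi$, which may depend on time, has a value vector $V^\pi\in\mathbb R^k$. The MDP has *$b$-bit values* if, after a common rescaling, every deterministic policy has $V^\pi\in\{0,\dots,2^b-1\}^k$. If rewards are multiples of $1/B$ and transitions are deterministic, we may take $b=\lceil\log(HB+1)\rceil$. If the transition probabilities are multiples of $1/B$, we may take $b=O(H\log(B+1))$.

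**Linear preferences.** The user wants to maximize $\langle w^*,V^\pi\rangle$, and some deterministic policy does so. This objective is linear in the binary digits of $V^\pi$. It therefore suffices to maximize an unknown $\langle w,x\rangle$, with $w\in\mathbb R^n$, over a known set $\mathcal X\subseteq\{0,1\}^n$.

We add a coordinate equal to $1$ to all points. For an optimal $x^*$, the *gap* $g(x)=\langle w,x^*-x\rangle$ is then a linear function, nonnegative on $\mathcal X$. For $X\subseteq\mathcal X$ we write $X(\theta)=\{x\in X:g(x)\le\theta\}$.

**Comparative feedback.** The user's answers form a fixed tournament $\succ$ on $\mathcal X$ such that
$$x\succ y\ \Longrightarrow\ g(x)\le g(y)+\epsilon .$$
The precision $\epsilon\ge0$ is unknown, and $\succ$ need not be transitive. This includes the feedback of Shao et al. (2023), once "indistinguishable" is resolved by a fixed rule.

**Finitely many users.** A *user* is a triple $(g,\epsilon,\succ)$ as above. We may assume that $g$ has integer coefficients, that $\epsilon$ is an integer, and that all these integers are at most $n!$ in absolute value.

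To see this, fix $\succ$, $x^*$ and the signs of the coefficients of $g$. The admissible pairs $(g,\epsilon)$ form a pointed cone whose constraints have coefficients in $\{0,\pm1\}$. By Cramer's rule and Carathéodory's theorem, the true pair is a nonnegative combination of at most $n+1$ such integer pairs. All of them give the same answers, and a guarantee $g(x)\le C\epsilon$ is preserved by nonnegative combinations. The assumption therefore multiplies the failure probability by at most $n+1$. Under it, there are finitely many users and $g\le2^{n^2}$ on $\mathcal X$.

**Notation.** We assume that $n$ is large, and $\log$ has base 2. The symbol $\tilde O$ hides powers of $\log n$. "With high probability" (w.h.p.) means failure probability at most $n^{-C}$ for every fixed user, where the constant $C$ is as large as we wish. Set
$$F=\lceil2n\log n\rceil,\quad M=n^3,\quad \Lambda=n^5,\quad \delta=1/\Lambda,\quad s=\lceil\log F\rceil,\quad \eta=\frac{\log^2n}{\sqrt n}.$$
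Let $t$ be the least power of two that is at least $\sqrt n\log^{10}n$. The letter $d$ denotes a power of two in $[t,2n]$.

We measure a set $X\subseteq\mathcal X$ in two ways.

- A set is *dissociated* if its subset sums are distinct. Let $r(X)$ be the largest size of a dissociated subset of $X$. Since $2^{r(X)}\le(r(X)+1)^n$, we have $r(X)\le F$. A *spanning set* of $X$ is a set $D\subseteq X$ with $|D|\le F$ such that every point of $X$ is a $\{0,\pm1\}$-combination of $D$. Every maximal dissociated subset is a spanning set.
- Let $jX$ be the set of sums of $j$ points of $X$, with repetitions allowed. Put $f(X)=\log|MX|\le2F$. The sequence $|jX|^{1/j}$ is nonincreasing (Gyarmati et al., 2010), so
$$\log|(M+F)X|\le f(X)+1.\tag{1}$$

**Technical Challenges.** The gaps can range over about $n$ different scales, and we cannot pay $n$ queries for each. We instead pay about $\sqrt n$ queries for each unit by which $r$ or $f$ decreases. This works while some comparison carries $1/\sqrt n$ bits about the approximate gaps.

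When no comparison does, the plausible users nearly agree on one ranking. Good decisions may still hide among the rare exceptions to that ranking, and finding them can cost $n$ queries. The main difficulty is to show that all such searches together cost $\tilde O(n^{3/2})$. A second difficulty is that comparisons never reveal the scale of a gap, so the algorithm must serve many possible scales at once.

## 3 Learning from Deterministic Policies

The algorithm alternates two operations. The first sharpens our knowledge of the gaps, at a cost nearly linear in the current dimension. The second halves that dimension. Proofs are in the appendix.

### 3.1 Sharpening the Gaps

A *$d$-frame* for $X$ consists of a map $\psi:X\to\{0,\pm1\}^d$ and a noise level $\sigma\ge\epsilon$, where $\sigma$ is a known function of the user. For every user there must be a linear function $\hat g$ on $\mathbb R^d$ with
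$$|g(x)-\hat g(\psi(x))|\le\sigma\qquad\text{for all }x\in X.$$
A frame for $X$ is also a frame for its subsets.

**Lemma 1.** *Given a $d$-frame for $X$ and a set $Y\subseteq X$ with $\log|Y|=\tilde O(1)$, we can w.h.p. use $\tilde O(d)$ queries to arrange $Y$ into a sequence of at most $n^2$ blocks with the following property. If $x'$ lies in the block of $x$ or a later one, then $g(x)\le4g(x')+5n^2\sigma$.*

We record our knowledge by families of sets. For a family $\mathcal F$ of subsets that covers $X$, let
$$\bar g_{\mathcal F}(x)=\min_{S\in\mathcal F:\,x\in S}\ \max_{y\in S}g(y).$$
A *chain* on $X$ is a nested family of at most $n^2+1$ subsets, including $\emptyset$ and $X$. It has *floor* $\phi$ if, for every $\theta\ge\phi$, some member $P$ satisfies $X(\theta)\subseteq P\subseteq X(\Lambda\theta)$. Such a chain has $\bar g(x)\le\Lambda\max(g(x),\phi)$. The algorithm need not know $\phi$, or which member corresponds to $\theta$.

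**Lemma 2.** *There is a procedure* Zoom *that takes a $d$-frame for $X$, a cover $\mathcal F$ of $X$ by at most $n^3$ subsets, and a positive integer $j=O(\log n)$. W.h.p. it makes $\tilde O(d)$ queries and returns a chain on $X$ with the following property. If $\bar g_{\mathcal F}(x)\le\Lambda\max(g(x),\phi)$ for all $x\in X$, then the chain has floor $\max(\phi/\Lambda^j,\Lambda\sigma)$.*

### 3.2 Halving the Dimension

To halve the dimension, we look for a spanning set in which all but $d/2$ points have small gaps. The following structure is the only thing that can prevent this.

A *$d$-obstruction* on $X$ consists of a labeling $\ell:X\to\{1,\dots,N_0\}$, with $N_0\le\Lambda^2$, and a finitely supported distribution $\mu$ on pairs $(\gamma,m)$. Here $\gamma$ is a linear function that is positive on $X$, and $m$ is a positive nondecreasing function of the label. We write $m(x)$ for $m(\ell(x))$, and call $x$ *typical* for $(\gamma,m)$ if $|\ln\gamma(x)-\ln m(x)|\le10\delta$. We require:

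- **(O1)** Each $x\in X$ is typical with probability at least $1-\eta$.
- **(O2)** For every pair in the support, every spanning set of $X$ has more than $d/4$ points with $m(x)>\Lambda^s$.

The *children* of the obstruction are the sets $\{x\in X:\gamma(x)\le1\}$, one for each pair in the support. Every set has $\mathrm{depth}_d\ge0$. We say that $\mathrm{depth}_d(X)\ge j+1$ if some subset of $X$ carries a $d$-obstruction all of whose children have $\mathrm{depth}_d\ge j$. Our potential is
$$\Psi(X)=t\,r(X)+t\,f(X)+\sum_{d>t}d\cdot\mathrm{depth}_d(X),\qquad\Psi(\emptyset)=-\infty.$$
Each term is monotone under inclusion, and Theorem 2 below gives $\Psi(\mathcal X)=\tilde O(n^{3/2})$. For a user and a nonempty $X$, let
$$\tau_d(X)=\min\{\theta\ge1:\Psi(X(\theta))>\Psi(X)-d\}.$$

**Lemma 3.** *There is a procedure* Shrink *that takes a $d$-frame for $X$, with $d>t$. W.h.p. it makes $\tilde O(d)$ queries and returns a $(d/2)$-frame for $X$ with noise $\sigma'\le\Lambda^{s+6}\max(\tau_d(X),\sigma)$.*

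**Proof Sketch.** By the minimax theorem we may assume a prior on users. Above the scale $\tau_d(X)$, the approximate gaps carry only $\tilde O(d/t)$ bits (Lemma 4). We can therefore afford every comparison that reveals $1/\sqrt n$ bits about them. When none is left, the posterior satisfies (O1) (Lemma 5). If no suitable spanning set were apparent, we would have an obstruction whose children are as deep as $X$, which is impossible.

**Lemma 4.** *Let $c\ge1$. Consider the linear functions $\gamma$ with $0\le\gamma\le2^{n^2}$ on $X$ for which $X_0=\{x\in X:\gamma(x)\le1\}$ is nonempty, $r(X_0)\ge r(X)-c$ and $f(X_0)\ge f(X)-c$. They can be split into $n^{O(c)}$ classes such that any $\gamma,\gamma'$ in one class satisfy*
$$|\ln(\gamma(x)+\Lambda^4)-\ln(\gamma'(x)+\Lambda^4)|\le\delta\qquad\text{for all }x\in X.$$

**Lemma 5.** *Let $h:X\to[0,n^2]$ be random. Suppose that a fixed tournament $\to$ on $X$ satisfies $\Pr[h(x)>h(y)+3\delta]\le n^{-1/2}$ whenever $x\to y$. Then there are a fixed labeling $\ell$ with at most $\Lambda^2$ labels and, for each $h$, a nondecreasing function $m_h$ of the label, such that*
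$$\Pr\big[|h(x)-m_h(\ell(x))|>10\delta\big]\le\eta/2\qquad\text{for all }x\in X.$$

### 3.3 The Algorithm and the Personalized Policy

**Algorithm 1: Optimization from comparisons**

Phase$(X,\text{frame},d)$:

1. If $d=t$, return Zoom$(\text{frame},\{X\},2)$.
2. Set $\text{frame}'\leftarrow$ Shrink$(X,\text{frame})$.
3. Set $\mathcal F\leftarrow$ Descend$(X,\text{frame}',d/2,2)$.
4. Return Zoom$(\text{frame},\mathcal F,s+9)$.

Descend$(X,\text{frame},d,N)$:

1. Set $X_1\leftarrow X$.
2. For $i=1,\dots,N$, while $X_i\ne\emptyset$: set $\mathcal C_i\leftarrow$ Phase$(X_i,\text{frame},d)$, and let $X_{i+1}$ be the largest member of $\mathcal C_i$ with $\Psi(X_{i+1})\le\Psi(X_i)-d$.
3. Return the family $\bigcup_i\mathcal C_i$.

Main:

1. Take $d\in[n,2n)$ and the frame $\psi(x)=x$, padded with zeros, with $\sigma=\epsilon$.
2. Run Descend$(\mathcal X,\text{frame},d,\lfloor\Psi(\mathcal X)/d\rfloor+1)$.
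3. Take one point from the smallest nonempty member of each chain $\mathcal C_i$. Sort these points as in Appendix B and output the first.

**Lemma 6.** *The following hold w.h.p. for a $d$-frame with noise $\sigma$.*

*(a)* Phase *makes $\tilde O(d)$ queries and returns a chain with floor $\max(\tau_d(X)/\Lambda^2,\Lambda\sigma)$.*

*(b) If $\phi\ge\max(\Lambda\sigma,\Lambda^{-2})$ and $\Psi(X(\phi))>\Psi(X)-Nd$, then* Descend *returns a family with $\bar g(x)\le\Lambda\max(g(x),\phi)$ for all $x\in X$.*

**Theorem 1.** *For every nonempty $\mathcal X\subseteq\{0,1\}^n$ there is a randomized algorithm that makes $\tilde O(n^{3/2})$ comparisons between points of $\mathcal X$ and has the following guarantee. For every $w\in\mathbb R^n$, every $\epsilon\ge0$ and all feedback of precision $\epsilon$, with probability at least $1-1/n$ its output $x$ satisfies*
$$\max_{y\in\mathcal X}\langle w,y\rangle-\langle w,x\rangle\le O(n^{10})\,\epsilon .$$
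*In particular, the output is exactly optimal when $\epsilon=0$.*

**Corollary 1.** *In an MDP with $k$ objectives and $b$-bit values, $\tilde O((kb)^{3/2})$ comparisons of deterministic policies find, with high probability, a policy with personalized loss at most $(kb)^{O(1)}\epsilon$. With exact feedback the policy is optimal.*

With deterministic transitions, each query shows just two trajectories, and the count is $k^{3/2}\,\mathrm{polylog}(kHB)$. In general, each policy can be shown as at most $k+1$ weighted trajectories (Shao et al., 2023, Theorem 3).

## 4 Bounding the Depth of Obstructions

Fix an obstruction on $X$ and an integer $i\ge0$. Call $x$ a *surprise* for $(\gamma,m)$ if $\gamma(x)\le1$ and $m(x)>\Lambda^{i+1}$. For $C\subseteq X$ and a label $a$, define two events:

- $E^-(C,a)$: $m(a)\le\Lambda^i$, and $C$ contains a surprise.
- $E^+(C,a)$: $C$ contains a surprise with label at least $a$.

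We also allow $a=0$, with $m(0)=0$. Put $\theta_0=\log^{-5}n$. The next lemma says that a set that often contains a surprise can be replaced by a few sets with much smaller $f$.

**Lemma 7.** *Let $q$ be an integer with $1\le q\le\sqrt n/\log^8n$. If $\mu(E^-(C,a))\ge\theta_0$, there is a list of at most $n^2$ sets $C'\subseteq C$, each with*
$$f(C')\le f(C)-\frac{\sqrt n}{q\log^8n},$$
*such that every nonempty set of at most $q$ points of $C$ with labels at most $a$ lies in one of them. If $\mu(E^+(C,a))\ge\theta_0$, the same holds for sets of points with label exactly $a$.*

**Theorem 2.** *For every $d>t$, $\mathrm{depth}_d(\mathcal X)\le n^{3/2}\log^{16}n\,/\,d$.*

**Proof Technique.** Follow a random path down a deep tree of obstructions. By (O2), some set of about $n/d$ points contains a surprise at many steps. A union bound over all such sets is too weak. We instead enclose parts of the set in containers, and shrink a container by Lemma 7 when it is likely to hold a surprise. Since $f\le2F$, this happens rarely, so there are few possible histories of containers. For each fixed history, many surprises are very unlikely.

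## 5 Discussion

Finding the best decision needs far fewer comparisons than learning the ranking, whatever the feasible set and the weights. Beyond MDPs, Theorem 1 applies to knapsack, independent set, set cover and every other linear problem over a set system.

We have not determined the optimal exponent. The $n$ unit vectors require $\Omega(n)$ comparisons, so it lies between $1$ and $3/2$. Our value balances $\sqrt n$ queries per bit of information against $\sqrt n$ searches of cost $n$. We have not optimized the logarithms or the factor $n^{10}$. Finally, the algorithm evaluates $\Psi$ and solves large finite games, so it is not computationally efficient.

## Appendix A. Related Work

**Elicitation and comparison oracles.** Ge et al. (2024) and Zilberstein et al. (2026) learn linear utilities approximately by comparing synthetic outcomes. Kane et al. (2019) and Hopkins et al. (2020) locate a point in a hyperplane arrangement, using queries that need not be comparisons of two feasible decisions. Cohen-Addad et al. (2026) and Fox and Woodruff (2026) give efficient comparison algorithms for particular problems, such as matroid intersection and minimum cut. Ajtai et al. (2009) study sorting and selection with imprecise comparisons.

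**Tools.** Sorting a sample and expressing a fresh point through consecutive differences is due to Kane et al. (2017). We combine it with the determinant potential of linear bandits (Abbasi-Yadkori et al., 2011) and with quicksort in tournaments (Ailon and Mohri, 2008). We also use *barycentric spanners* (Awerbuch and Kleinberg, 2008): every finite subset of $\mathbb R^d$ contains at most $d$ vectors that generate all its members with coefficients in $[-1,1]$. Lemma 4 is a discrete relative of cap coverings (Bárány and Larman, 1988). Our depth is modeled on the mistake trees of Littlestone (1988). Section 4 borrows the idea of containers (Balogh et al., 2015; Saxton and Thomason, 2015).

## Appendix B. Proof of Lemma 1

**Sorting in a tournament.** In a tournament on $v$ vertices, at least half of the vertices have both in-degree and out-degree at most $7v/8$. Indeed, if $v'$ vertices have out-degree below $v/8-1$, their average out-degree is at least $(v'-1)/2$, so $v'<v/4$. The same holds for in-degrees.

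To *sort* polynomially many items, insert them in random order into a binary search tree using $\succ$, and read the tree from left to right. Copies of one point are ordered by independent random tags. The root of each subtree is uniform among its items, so the depth is $O(\log n)$ w.h.p. Neighbors in the output $y_1,y_2,\dots$ have been compared, so $g(y_i)\le g(y_{i+1})+\epsilon$.

In expectation, at least a fifth of the items are leaves. A tournament has at most one source and one sink, so a node whose subtree has at least three items has two children with conditional probability at least $1/3$. There are fewer nodes with two children than leaves. Finally, the nodes whose subtrees have at most two items number at most twice the leaves.

Write $\|\hat g\|_W=(\hat g^\top W\hat g)^{1/2}$.

**Lemma 8.** *Fix a $d$-frame for $X$ and a distribution $\rho$ on $X$. Let $\alpha,\beta\in(0,1/2]$, with $1/\alpha$ and $\log(1/\beta)$ both $\tilde O(1)$. W.h.p., $\tilde O(d)$ queries produce $\tilde O(d)\le n^2$ cells that cover all but $\beta$ of the mass of $\rho$. A cell is a set $Q\subseteq X$ with an anchor $y\in X$ and a matrix $W_Q\succeq0$. For all $x,x'\in Q$, with $z=\psi(x)-\psi(x')$, it satisfies*
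$$zz^\top\preceq4\alpha^2W_Q,\qquad\|\hat g\|_{W_Q}\le2g(x)+2n^2\sigma,$$
$$g(x)\le2g(y)+n^2\sigma,\qquad g(y)\le2g(x)+n^2\sigma .$$

*Proof.* Sort $L=\tilde O(d)$ independent samples from $\rho$ into $y_1,\dots,y_L$, where $L$ is fixed below. Put $z_i=\psi(y_{i+1})-\psi(y_i)$ and $W_j=\sum_{i<j}z_iz_i^\top$. The cell with anchor $y_j$ has matrix $W_j$ and consists of all $x$ with
$$\psi(x)-\psi(y_j)=\sum_{i<j}c_iz_i\quad\text{for some }\|c\|_2\le\alpha .$$
The first inequality is immediate. The gap falls by at most $\epsilon\le\sigma$ at each step of the sorted list, so
$$\|\hat g\|_{W_j}\le\sum_{i<j}|\hat g(z_i)|\le g(y_j)+4L\sigma .$$
Hence $|g(x)-g(y_j)|\le g(y_j)/2+(2L+2)\sigma$ on the cell. The other inequalities follow.

We next bound the uncovered mass. Call step $j$ *new* if $y_{j+1}$ is outside the cell of $y_j$. Consider the product of the nonzero eigenvalues of $W_j$ as $j$ grows.

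- A step that increases the rank multiplies it by the squared distance of $z_j$ from the previous span. These factors multiply to the Gram determinant of independent integer vectors, which is at least $1$.
- Any other step multiplies it by $1+z_j^\top W_j^+z_j$, which exceeds $1+\alpha^2$ if the step is new.

After $L$ steps the product is at most $(4dL)^d$. So there are $O(d\alpha^{-2}\log n)$ new steps, and we choose $L$ so that their number plus one is at most $L/10$.

Now sort $L+1$ samples and select one of them, $x$, uniformly. With probability at least $1/5-1/10$, it is a leaf, it is not first, and it is not reached by a new step. Deleting a leaf gives exactly the tree of the other $L$ samples, so $x$ then lies in one of their cells. Thus one batch covers at least $1/10$ of the mass in expectation. Repeating $O(\log(n/\beta))$ times on the uncovered part proves the lemma, by Markov's inequality. ∎

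For Lemma 1, apply Lemma 8 with $\rho$ uniform on $Y$, $\alpha=1/2$ and $\beta=1/(2|Y|)$. Assign each point to one cell containing it, and order these blocks by sorting their anchors. If $x,x'$ have anchors $y,y'$, with $y$ no later than $y'$, then
$$g(x)\le2g(y)+n^2\sigma\le2g(y')+3n^2\sigma\le4g(x')+5n^2\sigma .\qquad∎$$

## Appendix C. Proof of Lemma 2

**Lemma 9.** *Fix a $d$-frame for $X$ and a family of $2^{\tilde O(1)}$ subsets of $X$. W.h.p., with $\tilde O(d)$ queries in total, we can cover each nonempty member $S$ by $2^{O(\log^2n)}$ sets $T\subseteq S$ that satisfy*
$$\max_Tg-\min_Tg\le\tfrac12\max_Sg+n^2\sigma .$$

*Proof.* Let $J=\lceil3\log n\rceil$ and $\alpha=1/(16(J+1))$. For $W\succ0$ define
$$\Delta_j(T,W)=\sup\Big\{\ln\frac{\det(W+\sum_{i\le p}z_iz_i^\top)}{\det W}-4(j+1)\alpha^2p\ :\ p\ge0,\ z_i\in\psi(T)-\psi(T)\Big\}.$$
For each $S$ let $U=2\max_Sg+2n^2\sigma$. If $U=0$, any cover works, so assume $U>0$. After $j$ rounds, $S$ will be covered by pieces $(T,W)$ with
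$$\|\hat g\|_W^2\le(j+1)U^2,\qquad\Delta_j(T,W)\le n^22^{-j}.\tag{2}$$

*Start.* Take $T=S$ and $W=\frac1d\sum_iv_iv_i^\top+\lambda I$, where the $v_i$ form a barycentric spanner of $\psi(S)-\psi(S)$. Since $|\hat g(v_i)|\le U/2$ and there are finitely many users, a small enough $\lambda>0$ gives the first bound. Every difference $z$ has $z^\top W^{-1}z\le d^2$, so
$$\Delta_0\le\sup_p\,[d\ln(1+pd)-4\alpha^2p]\le n^2.$$

*One round.* Write $\Delta=n^22^{-j}$. For a piece $(T,W)$, call $T'\subseteq T$ *light* if $\Delta_{j+1}(T',W)\le\Delta/2$. Repeatedly remove a light set containing at least a $1/(2n^2)$ fraction of the remaining points. If this exhausts $T$, it does so within $2n^3$ steps, and we replace the piece by the pieces $(T',W)$.

Otherwise, let $\rho_T$ be uniform on the remainder. Apply Lemma 8 once, to the average of these distributions over all such pieces of all sets. Take $\beta$ to be half the reciprocal of the number of these pieces. Each $\rho_T$ is then at least half covered, so some cell $Q$ has $\rho_T(Q)\ge1/(2n^2)$. The intersection $T'$ of $Q$ with the remainder is not light. Replace the piece by $(T,W')$, where $W'=W+W_Q$. Since $Q$ meets $S$, the first bound in (2) is preserved.

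For the second bound, write $\mathrm{ld}=\ln\det$. Since $T'$ is not light, some sum $A$ of $p$ terms $zz^\top$, with differences $z$ from $T'$, satisfies
$$\mathrm{ld}(W+A)-\mathrm{ld}(W)>\Delta/2+4(j+2)\alpha^2p .$$
Each of these differences has $z^\top W'^{-1}z\le4\alpha^2$. Let $A'$ be any sum of $p'$ such terms with differences from $T$. Increments of $\mathrm{ld}$ decrease as the base matrix increases, so
$$\begin{aligned}\mathrm{ld}(W'+A')-\mathrm{ld}(W')&\le[\mathrm{ld}(W'+A)-\mathrm{ld}(W')]+[\mathrm{ld}(W+A+A')-\mathrm{ld}(W+A)]\\&\le4\alpha^2p+\Delta+4(j+1)\alpha^2(p+p')-\Delta/2-4(j+2)\alpha^2p\\&=\Delta/2+4(j+1)\alpha^2p'.\end{aligned}$$
Hence $\Delta_{j+1}(T,W')\le\Delta/2$.

*End.* After $J$ rounds, each $S$ has at most $(2n^3)^J$ pieces, and $\Delta_J\le1/n\le\alpha^2$. Taking $p=1$ shows that every difference $z$ from a piece has $z^\top W^{-1}z\le10(J+1)\alpha^2$. By Cauchy–Schwarz, $|\hat g(z)|\le\sqrt{10}(J+1)\alpha U\le U/4$. So $g$ varies by at most $U/4+2\sigma$ on the piece. ∎

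*Proof of Lemma 2.* One application of Lemma 9 replaces $\bar g(x)$ by at most $g(x)+\bar g(x)/2+n^2\sigma$. Apply it $\lceil(j+1)\log\Lambda\rceil$ times. The resulting family has $2^{O(\log^4n)}$ members and satisfies
$$\bar g(x)\le2g(x)+2n^2\sigma+\Lambda^{-j}\max(g(x),\phi).\tag{3}$$

From each nonempty member $S$, choose a nonempty set $B_S$ of at most $d$ points whose images form a barycentric spanner of $\psi(S)$. Then $\max_Sg\le d\max_{B_S}g+(d+1)\sigma$. Apply Lemma 1 to $\bigcup_SB_S$. Let $P_i$ be the union of those $S$ for which $B_S$ lies in the first $i$ blocks. These sets form a chain.

Let $\theta\ge\max(\phi/\Lambda^j,\Lambda\sigma)$. Let $i$ be the last block containing a point with gap at most $4\theta$, or $0$ if there is none. By (3), every $x\in X(\theta)$ has $\bar g(x)\le4\theta$, so $X(\theta)\subseteq P_i$. All points in the first $i$ blocks have gap at most $17\theta$, so $P_i\subseteq X(\Lambda\theta)$. ∎

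## Appendix D. Proof of Lemma 4

For $i\ge0$ put $X_i(\gamma)=\{x\in X:\gamma(x)\le\Lambda^i\}$. This equals $X$ for $i\ge n^2$. Take a largest dissociated subset $D_0(\gamma)$ of $X_0(\gamma)$, and extend it successively to maximal dissociated subsets $D_i(\gamma)$ of $X_i(\gamma)$. At most $c$ points are added.

The points spanned by $D_{i-1}$ have $\gamma\le F\Lambda^{i-1}\le\Lambda^i$. So for $i\ge1$, $X_{i+1}\ne X_i$ implies $D_{i+1}\ne D_{i-1}$. Hence the set $I=\{i:X_i\ne X_{i+1}\}$ has at most $2c+1$ elements.

First split the functions according to $I$ and the sequence $f_i=\lfloor f(X_i)\rfloor$. This sequence is nondecreasing, rises by at most $c+1$ in total, and has a fixed final value. So there are $n^{O(c)}$ classes.

*Agreement up to polynomial factors.* We refine the classes, for decreasing $i$, so that any two members of a class satisfy
$$X_i(\gamma)\subseteq X_{i+2}(\gamma').\tag{4}$$
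This holds for $i\ge n^2$. If it holds for $i+1$, then $X_i(\gamma)\subseteq X_{i+3}(\gamma')$, which gives (4) unless $i+2\in I$.

Suppose that $i+2\in I$. Let $e(\gamma)$ be a sum of $F$ points of $X_i(\gamma)$ in which every point of $D_i(\gamma)$ occurs, and put
$$B(\gamma)=e(\gamma)+M\,X_i(\gamma).$$
Each $B(\gamma)$ has at least $2^{f_i}$ elements. Within a class, they all lie in $(M+F)X_{i+3}(\gamma_0)$, for any fixed member $\gamma_0$. By (1), this set has at most $2^{f_{i+3}+2}$ elements. A maximal family of pairwise disjoint sets $B(\zeta)$, with $\zeta$ in the class, therefore has at most $2^{f_{i+3}-f_i+2}$ members. Split the class by assigning each $\gamma$ to a member with $B(\gamma)\cap B(\zeta)\ne\emptyset$.

Suppose that $y\in B(\gamma_1)\cap B(\gamma_2)$, and that a linear function $\xi$ is nonnegative on $X$ and at most $\theta$ on $X_i(\gamma_1)$. Then $\xi(y)\le(M+F)\theta$. By nonnegativity, the same bound holds on $D_i(\gamma_2)$. Hence $\xi\le F(M+F)\theta\le\Lambda\theta$ on $X_i(\gamma_2)$. Applying this with $\xi=\gamma'$, first from $\gamma'$ to $\zeta$ and then from $\zeta$ to $\gamma$, proves (4). All these splits together multiply the number of classes by $2^{O(c)}$.

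*Agreement up to $1+\delta$.* In each class, fix a member $\gamma_0$ and write $D_i=D_i(\gamma_0)$. Split once more according to the values $\lfloor\Lambda^7\ln(\gamma(y)+1)\rfloor$ at the at most $c$ points $y\in D_{n^2}\setminus D_0$. This costs a factor $n^{O(c)}$.

Let $\gamma,\gamma'$ be in one final class. For $x\in X$, let $i$ be least with $x\in X_i(\gamma_0)$. By (4), we have $\gamma(x)+1>\Lambda^{i-3}$. Also by (4), both functions are at most $\Lambda^2$ on $D_0$ and at most $\Lambda^{i+2}$ on $D_i$. Expanding $x$ over $D_i$ gives
$$|\gamma(x)-\gamma'(x)|\le F\Lambda^2+2F\Lambda^{-7}(\Lambda^{i+2}+1)\le\frac{4F}{\Lambda^2}(\gamma(x)+\Lambda^4)\le\delta(\gamma(x)+\Lambda^4).$$
The same holds with $\gamma$ and $\gamma'$ exchanged. ∎

## Appendix E. Proof of Lemma 5

Let $Y\subseteq X$ have at most $\Lambda^2$ points. Build a binary tree on $Y$ as follows. Choose a root whose in-degree and out-degree are at most $7|Y|/8$ (Appendix B). Send its in-neighbors left and its out-neighbors right, and recurse. The depth is $O(\log n)$.

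Given $h$, assign the interval $[0,n^2]$ to the root. At a node $y$, let $m_h(y)$ be the point of its interval closest to $h(y)$. Cut the interval there, and give the lower part to the left child and the upper part to the right child. Then $m_h$ is nondecreasing from left to right.

Fix $y\in Y$. Except with probability $O(\log n/\sqrt n)$, every ancestor $p$ of $y$ satisfies $h(y)\le h(p)+3\delta$ if $y$ is to its left, and $h(y)\ge h(p)-3\delta$ if $y$ is to its right. In that case, induction down the tree shows that $h(y)$ is within $3\delta$ of every interval on its path. Thus $|h(y)-m_h(y)|\le3\delta$.

Suppose that $|Y|=\Lambda^2$. For each $h$, at most $n^2/\delta$ consecutive increments of $m_h$ exceed $\delta$. So some consecutive pair has an increment above $\delta$ with probability at most $1/n$. This pair satisfies
$$\Pr[|h(y)-h(y')|>7\delta]\le C\log n/\sqrt n$$
for an absolute constant $C$. Call any pair satisfying this inequality *close*. We have shown that every set of $\Lambda^2$ points contains a close pair.

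Now let $Y$ be a maximal set without a close pair, so that $|Y|<\Lambda^2$. Label its points by their left-to-right positions in its tree. Give every other point the label of a close point of $Y$. The error exceeds $10\delta$ with probability $O(\log n/\sqrt n)\le\eta/2$. ∎

## Appendix F. Proof of Lemma 3

For each user, put $G=\max(\tau_d(X),\sigma)$. Since $\Psi(X(G))>\Psi(X)-d$, passing from $X$ to $X(G)$ decreases $r$ and $f$ by less than $d/t$, and leaves $\mathrm{depth}_d$ unchanged.

Call a spanning set of $X$ *good* if at most $d/2$ of its points have gap above $2\Lambda^{s+5}G$. We first show that, under any prior on users, $O(d)$ queries find a good spanning set with probability at least $0.3$.

*Informative queries.* Put $h=\ln(g/G+\Lambda^4)$, which takes values in $[0,n^2]$. Lemma 4 splits the users into $n^{O(d/t)}$ classes, within which the functions $h$ agree up to $\delta$. As long as some pair $x,y\in X$ satisfies
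$$\Pr[x\succ y]\ge\tfrac12\quad\text{and}\quad\Pr[h(x)>h(y)+3\delta]>n^{-1/2}$$
under the current posterior, query it.

If a user has $h(x)>h(y)+3\delta$, then every user in the same class has $h(x)>h(y)+\delta$. Each of them has $g(x)-g(y)>\delta\Lambda^4G\ge\epsilon$, and so answers $y\succ x$. Thus classes of total probability above $n^{-1/2}$ force an answer whose probability is at most $1/2$. The query therefore has mutual information at least $n^{-1/2}$ bits with the class.

It follows that the expected number of queries is $O(\sqrt n\,(d/t)\log n)=O(d)$. Stopping at ten times this bound loses probability at most $0.1$.

*Choosing a spanning set.* When no such pair remains, Lemma 5 applies to the posterior and its majority tournament. Put $\gamma=e^h/\Lambda^5$ and $m=e^{m_h}/\Lambda^5$. The function $\gamma$ is linear, because of the constant coordinate, and $\gamma\le1$ on $X(G)$. Each point is typical with probability at least $1-\eta/2$.

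Let $a\ge0$ be least such that some spanning set $D$ has at most $d/4$ points with label above $a$. Output this $D$. If $a=0$, it is good. Otherwise, every spanning set has more than $d/4$ points with label at least $a$.

We claim that $\Pr[m(a)\le\Lambda^s]\ge1/2$. If not, the posterior conditioned on $m(a)>\Lambda^s$ satisfies (O1) and (O2). Each of its children contains the set $X(G)$ of the corresponding user, and so has the same $\mathrm{depth}_d$ as $X$. This is impossible, because the depth is finite by Theorem 2.

By Markov's inequality, with probability at least $0.9$ at most $10\eta F\le d/4$ points of $D$ are atypical. When both events occur, all but $d/2$ points of $D$ have $\gamma\le2\Lambda^s$, so $D$ is good. The overall success probability is at least $0.3$.

*Removing the prior.* There are finitely many users, and finitely many deterministic algorithms with this query bound. By the minimax theorem, some randomized algorithm succeeds with probability at least $0.3$ for every user. Run it $O(\log n)$ times, so that some output is good w.h.p.

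Order the points of all outputs by Lemma 1, arbitrarily within blocks. Split each output into its last $d/2$ points (or all its points, if there are fewer) and the rest, $K$. Select the output whose $K$ ends earliest, counting an empty $K$ as earliest. A good output with nonempty $K$ has a point of gap at most $2\Lambda^{s+5}G$ at or after the end of its $K$. Hence every point of the selected $K$ has gap at most $9\Lambda^{s+5}G$.

Expand each $x\in X$ over the selected spanning set, and let $\psi'(x)$ list the coefficients outside $K$, padded with zeros. This is a $(d/2)$-frame with noise
$$\sigma'=\epsilon+\sum_{y\in K}g(y)\le\Lambda^{s+6}G.\qquad∎$$

## Appendix G. Proofs of Lemma 6 and Theorem 1

There are polynomially many calls to Zoom and Shrink, so we may assume that all of them succeed.

*Part (a) for $d$ implies part (b) for $d$.* Put $\phi_j=\tau_d(X_j)/\Lambda^2$. Suppose that $\phi_j>\phi$. Then $\tau_d(X_j)>1$ and $\mathcal C_j$ has floor $\phi_j$. So it has a member between $X_j(\phi_j)$ and $X_j(\tau_d(X_j)/\Lambda)$, and this member has potential at most $\Psi(X_j)-d$. Therefore
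$$X_{j+1}\supseteq X_j(\phi_j).$$
If $\phi_j>\phi$ held at every step, all the sets $X_j$ would contain the nonempty set $X(\phi)$. We would get $\Psi(X(\phi))\le\Psi(X_{N+1})\le\Psi(X)-Nd$, contrary to the assumption.

So there is a first $i$ with $\phi_i\le\phi$. The chain $\mathcal C_i$ has floor $\phi$, which gives the required bound on $X_i$. A point $x\in X_j\setminus X_{j+1}$ with $j<i$ has $g(x)>\phi_j$, so $\mathcal C_j$ gives $\bar g(x)\le\Lambda g(x)$.

*Part (a), by induction on $d$.* Write $\tau=\tau_d(X)$. If $d=t$, then $r(X(\tau))=r(X)$. A largest dissociated subset of $X(\tau)$ therefore spans $X$, and $g\le F\tau$ on $X$. Lemma 2 with $\phi=\tau$ gives the claimed floor.

If $d>t$, put $G=\max(\tau,\sigma)$ and $\phi=\Lambda^{s+7}G$. Lemma 3 gives $\phi\ge\Lambda\sigma'$. Since $\phi\ge\tau$, we also have $\Psi(X(\phi))>\Psi(X)-2(d/2)$. Part (b) for $d/2$ gives $\bar g_{\mathcal F}\le\Lambda\max(g,\phi)$. Lemma 2, in the original frame, then gives floor
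$$\max(G/\Lambda^2,\Lambda\sigma)=\max(\tau/\Lambda^2,\Lambda\sigma).$$
The number of queries satisfies $c(d)\le2c(d/2)+\tilde O(d)$, so $c(d)=\tilde O(d)$. ∎

*Proof of Theorem 1.* By Theorem 2, $\Psi(\mathcal X)=\tilde O(n^{3/2})$. The main routine therefore runs $N=\tilde O(\sqrt n)$ phases of $\tilde O(n)$ queries each. We abort in the unlikely event that this budget is exceeded.

Apply Lemma 6(b) with $\phi=\max(\Lambda\epsilon,\Lambda^{-2})$. Its hypothesis holds because $x^*\in\mathcal X(\phi)$, so that $\Psi(\mathcal X(\phi))\ge0$. Some member of some chain thus contains $x^*$ and has all its gaps at most $\max(\Lambda^2\epsilon,1/\Lambda)$. Gaps are integers, so they are at most $\Lambda^2\epsilon$. This bound holds for the point taken from that chain. After the final sort, the output has gap at most $(\Lambda^2+N)\epsilon\le2n^{10}\epsilon$. The reductions of Section 2 extend this to real $w$ and $\epsilon$, and give Corollary 1. ∎

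## Appendix H. Proof of Lemma 7

Let $\nu=\lfloor\theta_0/(100\eta q)\rfloor$, so that $\nu\le F$ and $\nu\to\infty$ with $n$. Draw $\nu$ independent pairs $(\gamma_j,m_j)$ from $\mu$ conditioned on the given event. For each pair, fix a surprise $x_j\in C$ that witnesses the event. Let $C'$ consist of the points of $C$ that have a permitted label and are typical for all $\nu$ pairs.

Under the conditioning, a fixed point is atypical with probability at most $\eta/\theta_0$. So a fixed permitted set of at most $q$ points lies in $C'$ with probability at least $0.99$.

Call $j$ *clean* if every $x_l$ with $l\ne j$ is typical for pair $j$. By independence, this has probability at least $0.99$. So at least $\nu/2$ indices are clean with probability at least $0.98$. We show below that in this case a nonempty $C'$ satisfies the bound on $f$. This suffices, since there are at most $2^{nq}$ sets to cover, and so some choice of $nq+1\le n^2$ trials covers them all.

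Keep only the clean indices, and renumber them $1,\dots,\nu'$ in nondecreasing order of $\ell(x_j)$. For $j<\nu'$ put $z_j=x_{j+1}-x_j$ and $v_j=m_j(x_{j+1})$. Then $v_j\ge m_j(x_j)>\Lambda^{i+1}$. We have three estimates.

1. Since $x_{j+1}$ is typical for pair $j$ and $\gamma_j(x_j)\le1$, we have $\gamma_j(z_j)\ge0.9v_j$.
2. For $l<j$, the values $\gamma_j(x_l)$ are within $11\delta v_j$ of a nondecreasing sequence in $[0,v_j]$. Telescoping, and bounding the term $l=j-1$ separately, gives $\sum_{l<j}|\gamma_j(z_l)|\le3v_j$.
3. The function $\gamma_j$ varies by at most $22\delta v_j$ on $C'$. For $E^-$, this is because $0<\gamma_j\le2\Lambda^i$ on $C'$. For $E^+$, all points of $C'$ are typical with the same label $a$, and $m_j(a)\le v_j$.

Select each $j<\nu'$ independently with probability $1/12$. Discard a selected $j$ if the selected indices $l<j$ contribute more than $v_j/2$ to the sum in estimate 2. By Markov's inequality, some outcome retains a set $I$ with $|I|\ge(\nu'-1)/24$.

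Consider the vectors
$$y+\sum_{j\in I}(x_j+e_jz_j),\qquad y\in MC',\quad e\in\{0,1\}^I.$$
They lie in $(M+|I|)C$, and we claim that they are distinct. If two choices have different $e$, let $j$ be the last index at which they differ. The values of $\gamma_j$ on the two vectors then differ by at least $(0.9-0.5-22M\delta)v_j>0$. If they have the same $e$, they differ through $y$.

By (1), $f(C')+|I|\le f(C)+1$. Finally, $|I|-1\ge\nu/50\ge\sqrt n/(q\log^8n)$ for large $n$. ∎

## Appendix I. Proof of Theorem 2

Suppose that $\mathrm{depth}_d(\mathcal X)\ge N=\lceil n^{3/2}\log^{16}n/d\rceil$, and fix a tree of obstructions that witnesses this. Generate a random path in it. At step $j\le N$, a set $X_j$ carries an obstruction with distribution $\mu_j$ and labeling $\ell_j$. We draw $(\gamma_j,m_j)\sim\mu_j$, and let $X_{j+1}$ be the subset of the corresponding child that carries the next obstruction. At the last step, $X_{N+1}$ is the child itself.

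For an integer $i\ge0$ and a set $T\subseteq\mathcal X$, call step $j$ *marked* if exactly one point $x\in T\cap X_{j+1}$ has $m_j(x)>\Lambda^i$, and this point has $m_j(x)>\Lambda^{i+1}$. This point is then a surprise. Put
$$q=\lceil128F/d\rceil\le\sqrt n/\log^8n,\qquad N'=\lceil N/\log^3n\rceil .$$
Let $\mathcal A_i$ be the event that some $T$ with $|T|\le q$ has at least $N'$ marked steps. We derive contradictory bounds on its probability.

**Some $\mathcal A_i$ has probability $\Omega(1/\log^2n)$.** Given the path, choose nested sets $D_{N+1}\subseteq\dots\subseteq D_1$, where $D_j$ is a maximal dissociated subset of $X_j$. By maximality, $D_1\cap X_j=D_j$. All but $8F/d\le N/2$ steps have $|D_j\setminus D_{j+1}|\le d/8$.

Consider such a step, and let $o_i$ count the points of $D_{j+1}$ with $m_j(x)>\Lambda^i$. By (O2), $o_s>d/8$, while $o_0\le F\le2^s$. So $o_i\le2o_{i+1}$ for some $i<s$. Choose $p$, a power of $1/2$, with $1/4<po_i\le1/2$. Then $p\le4/d$.

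There are $O(\log^2n)$ possible pairs $(i,p)$. Fix one that is chosen at $\Omega(N/\log^2n)$ steps in expectation. Let $T$ contain each point of $D_1$ independently with probability $p$. Each step that chose $(i,p)$ is marked with probability at least $po_{i+1}(1-po_i)\ge1/16$. Also, $\Pr[|T|>q]\le1/32$.

Thus the expected number of marked steps, counted only when $|T|\le q$, is $\Omega(N/\log^2n)$. This number never exceeds $N$, so $\Pr[\mathcal A_i]=\Omega(1/\log^2n)$. We keep this $i$ from now on.

**Describing $T$ by containers.** Suppose that a path and a set $T$ witness $\mathcal A_i$. Give the points of $T$ distinct indices in $\{0,1\}^{\lceil\log q\rceil}$. A *team* is either a single index or a *half*, that is, the set of indices with a given value in a given position. We apply Lemma 7 with size bound $1$ to single indices and with size bound $q$ to halves. All lists from that lemma are fixed in advance.

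Each team has a container, initially $\mathcal X$. At the start of step $j$, we intersect every container with $X_j$. Throughout step $j$, a container includes all points of its team that lie in $X_{j+1}$.

At a marked step $j$, let $x$ be the surprise and $e$ its index. Let $a(m_j)$ be the largest label $a$ with $m_j(a)\le\Lambda^i$, possibly $0$. We make the following replacements.

- While the container $C$ of the single index $e$ has $\mu_j(E^+(C,\ell_j(x)))\ge\theta_0$, replace it by a member of its list that contains $x$.
- For each half not containing $e$, while its container $C$ has $\mu_j(E^-(C,a(m_j)))\ge\theta_0$, replace it by a member of its list that contains the points of that half in $X_{j+1}$. These points have labels at most $a(m_j)$, because the step is marked. If there are none, replace $C$ by $\emptyset$.

Since $0\le f\le2F$, a container with size bound $q'$ is replaced $O(q'\sqrt n\log^9n)$ times. At most $q$ single indices are used, and there are $O(\log n)$ halves. So the total number of replacements is at most
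$$K=O(q\sqrt n\log^{10}n)=O(n^{3/2}\log^{11}n/d).$$

A *record* lists, for each replacement in order, the step, the team, the label, and the position in the list (or $\emptyset$). There are $n^{O(K)}$ records. Any record can be executed along any path, ignoring invalid entries. For a fixed record, the containers after the replacements of step $j$ are determined by the draws made *before* step $j$.

**A fixed record explains few steps.** Fix a record and the first $j-1$ draws. Call a draw $(\gamma,m)$ from $\mu_j$ *lucky* if there are an index $e$ and a surprise $x$ such that:

1. the point $x$ lies in the container of every team that contains $e$;
2. the container $C$ of the single index $e$ has $\mu_j(E^+(C,\ell_j(x)))<\theta_0$;
3. the container $C$ of every half not containing $e$ has $\mu_j(E^-(C,a(m)))<\theta_0$.

For the record constructed from $T$, every marked step has a lucky draw.

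To bound the probability of a lucky draw, choose one with the least value $a=a(m)$, and let $e$ be its index. Suppose that another draw is lucky with an index $e'\ne e$. Some half contains $e'$ but not $e$, and this draw belongs to $E^-(C,a)$ for the container $C$ of that half. By condition 3 for the chosen draw, these events have total probability at most $\lceil\log q\rceil\theta_0$.

Among the draws that are lucky with index $e$, let $a'$ be the least label of a witnessing surprise. They all belong to $E^+(C,a')$, where $C$ is the container of $e$. By condition 2, this event has probability below $\theta_0$. Altogether, a draw is lucky with probability at most
$$(\lceil\log q\rceil+1)\theta_0\le\log^{-4}n .$$

This holds conditionally on every past. So a fixed record has at least $N'$ lucky steps with probability at most $\binom N{N'}(\log^{-4}n)^{N'}\le2^{-N'}$. Since $K\log n=o(N')$, a union bound over records gives
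$$\Pr[\mathcal A_i]\le n^{O(K)}2^{-N'}\le2^{-N'/2}.$$
As $N'\ge\sqrt n$, this contradicts $\Pr[\mathcal A_i]=\Omega(1/\log^2n)$. ∎
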